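\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb R}
\newcommand{\Int}{\mathbb Z}
\newcommand{\ex}{\mathsf E}
\newcommand{\ff}{\mathfrak f}
\newcommand{\fg}{\mathfrak g}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\begin{document}
\begin{frontmatter}

\title{Hamiltonian Monte Carlo with Learned Auxiliary Distributions: A Sharp Trade-off between Memory and Mixing}
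\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive versions of Hamiltonian Monte Carlo (HMC) fit a momentum distribution, an integrator or a regeneration distribution to the target, and stay exact through a Metropolis--Hastings test. We determine how much such learning can gain in the worst case. Allow a sampler to store $A$ bits about the target, obtained by any means. For strongly log-concave targets on $\Real^d$ with condition number two, the optimal number of gradient evaluations needed to mix from a warm start is $\min\{d^{1/3},\,1+d/\log^2A\}$, up to powers of $\log d$. Thus no model with fewer than $\exp(d^{1/3})$ bits improves on the exponent of an untrained Gaussian HMC, however asymmetrical or multimodal its momentum distribution is. The dependence on the dimension disappears at about $\exp(\sqrt d)$ bits. Between these thresholds the optimum is attained by a new alternating direction algorithm.
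\end{abstract}

\end{frontmatter}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) is a Markov chain method for sampling from a density $\ff\propto e^{-U}$ on $\Real^d$ \citep{duane87}. It draws a momentum from an auxiliary distribution $\fg=e^{-V}$, follows a discretization of the motion with Hamiltonian $U(q)+V(p)$, and submits the result to a Metropolis--Hastings (MH) test. The test keeps $\ff$ invariant for many choices of the other ingredients, so it is natural to try to learn good ones.

\citet{gln21} widened the choice by dropping the symmetry of $\fg$. Their Alternating Direction HMC (AD-HMC) moves forward, resamples the momentum, moves backward, and applies one test. They use this freedom to fit a Gaussian mixture to past samples, which serves both as the momentum distribution and as a distribution from which the chain regenerates. They observe a speed-up in three dimensions, and ask when adaptively designed auxiliaries can be guaranteed to converge faster. The same question applies to kinetic energies matched to the target \citep{lfr19}, to trained integrators \citep{levy18} and to proposals from trained generative models \citep{albergo19}.

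The existing theory mostly concerns fixed proposals with a few parameters. Under bounds on $\nabla^2U$ alone, the Metropolis-adjusted Langevin algorithm needs about $d^{1/2}$ steps from a warm start \citep{chewi21,wu22}. With more smoothness, leapfrog HMC needs about $d^{1/4}$ gradients \citep{beskos13,cg23,ober26}. \citet{lst21} prove lower bounds for both algorithms. \citet{cps94} and \citet{pz24} limit general Metropolis schemes in terms of the quality of their proposals. None of this says how good a trained proposal can be. Outside the Metropolis framework, $d^{1/3}$ gradients suffice for high accuracy \citep{ccrz26}, and at constant accuracy the query complexity is $d^{o(1)}$ \citep{openai26} but not polylogarithmic \citep{zs26}. A polynomial lower bound must therefore use the MH test itself.

\textbf{Contributions.}
We answer the question in the worst case over well-conditioned targets. The sampler may keep an arbitrary table of $A$ bits about $U$. Training is free, and so is all computation other than evaluating the target. Theorem~\ref{thm:main} shows that for $A=\exp(d^\alpha)$ the optimal cost of a sample is
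\[
d^{1/3+o(1)}\ \ (\alpha\le\tfrac13),\qquad
d^{1-2\alpha+o(1)}\ \ (\tfrac13\le\alpha\le\tfrac12),\qquad
d^{o(1)}\ \ (\alpha\ge\tfrac12).
\]
In particular, AD-HMC with a fitted mixture of polynomial size, or even of size $\exp(d^{1/3})$, cannot improve the exponent that is available without any fitting. A by-product is that describing a well-conditioned log-concave density to constant total variation error takes $\exp(d^{1/2+o(1)})$ bits (Corollary~\ref{cor:cover}).

The lower bound uses a random perturbation of a Gaussian target. A sample from the target is biased towards low values of the perturbation. By reversibility, the output of a transition has the same bias, and we show that gradients and stored bits cannot account for it. Gaussian tensor fields and this bias also appear in the lower bound of \citet{zs26}. Our low-rank construction in Lemma~\ref{lem:hidden} develops the Schur product technique of \citet{vybiral20} and \citet{hknv22}. Running many independent copies to remove stored information is a device from cryptography; see \citet{cglq20}.

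The upper bound stores a smoothed version of the target, and passes between the two densities by a short sequence of forward and backward moves. Its general form is that of tempered transitions \citep{neal96} and escorted simulation \citep{vj08}. The moves and their error estimate are new to our knowledge.

Sec.~\ref{sec:prelim} gives the model and the main theorem, and Sec.~\ref{sec:lower} proves the lower bound. Sec.~\ref{sec:table} constructs the table and Sec.~\ref{sec:algo} the algorithm that uses it. Sec.~\ref{sec:plain} treats small tables and completes the proof. Sec.~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $C$ and $c$ are positive absolute constants, and $d$ exceeds an absolute constant. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$. For a random vector, $\|X\|=(\ex|X|^2)^{1/2}$. The targets are $\ff\propto e^{-U}$ with $U$ in
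\[
\cU_d=\bigl\{U\in C^2(\Real^d):\ \tfrac12\Id\preceq\nabla^2U\preceq\Id,\ \ |\nabla U(0)|\le\sqrt d\,\bigr\}.
\]
For a kernel $P$ with invariant density $\ff$, let $\tmix$ be the least $t$ such that $\TV(\nu P^t,\ff)\le1/20$ for all probability densities $\nu\le2\ff$. Note that $\tmix\ge1$.

\subsection{HMC as a Learned Sampler}

\begin{defn}\label{def:sampler}
Let $A\ge2$, $B\ge1$ and $L\ge2$ be integers. An \emph{$(A,B,L)$-sampler} assigns a Markov kernel to each $U\in\cU_d$ as follows.
\begin{itemize}
\item[A1.] It stores a \emph{table} $a(U)\in\{0,1\}^A$.
\item[A2.] To move from $x$, it draws a seed $\omega$ from a fixed law and obtains a \emph{decision} $b(U,x,\omega)\in\{0,1\}^B$. A procedure that does not depend on $U$ then reads $(a,b,x,\omega)$, evaluates $\nabla U$ at adaptively chosen points, and returns $y$. The set $S$ formed by these points, $x$ and $y$ always has at most $L$ elements.
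\item[A3.] If $x\sim\ff$, then $(x,y,S)$ and $(y,x,S)$ have the same law.
\end{itemize}
The maps involved are arbitrary, except that they are measurable on finite-dimensional families of potentials. The \emph{cost} of the sampler is $L\sup_{U}\tmix$. The least cost for given $d,A,B$ is denoted by $\mathsf C(d,A,B)$.
\end{defn}

The decision may use all of $U$, so an MH test takes one bit and a selection among $M$ candidates takes $\lceil\log_2M\rceil$ bits. Condition A3 says that the reverse move evaluates the same gradients as the forward move. It is how HMC algorithms obtain their reversibility.

\begin{lem}\label{lem:involution}
Let the table determine the density $\fg$ of an auxiliary variable $p$. Let $(y,p')=\iota(x,p)$ be a volume-preserving involution, computed from the table and from gradients, such that the computations from $(x,p)$ and from $(y,p')$ have the same set $S$, of size at most $L$. Accepting $y$ with probability $\min\{1,\ff(y)\fg(p')/(\ff(x)\fg(p))\}$ gives an $(A,1,L)$-sampler.
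\end{lem}
\begin{proof}
The decision is the result of the test. Accepted moves have density $\min\{\ff(x)\fg(p),\ff(y)\fg(p')\}$, which is invariant under $\iota$. Rejected moves have equal endpoints.
\end{proof}

This covers leapfrog HMC, and it covers AD-HMC with any kinetic energy described by the table. Indeed, let the forward leapfrog motion take $(x,p_1)$ to $(q,P_1)$, and the backward motion take $(q,p_2)$ to $(y,P_2)$. Then $(x,p_1,p_2)\mapsto(y,P_2,P_1)$ is an involution that retraces the same positions. The lemma also covers independent proposals from a learned density.

\begin{thm}\label{thm:main}
Put $\Gamma=\min\{d^{1/3},\,1+d/\log^2A\}$. For all $A\ge2$ and $B\ge1$,
\[
\frac{c\,\Gamma}{B\log^4d}\ \le\ \mathsf C(d,A,B)\ \le\ C\,\Gamma\log^{10}d .
\]
The upper bound is attained with one MH test and $\tmix=1$.
\end{thm}

\subsection{Functional Inequalities}\label{sec:tools}

Let $\mu\propto e^{-F}$ with $0\prec\lambda\Id\preceq\nabla^2F\preceq\lambda'\Id$. Write $\cI(\nu|\mu)=\int|\nabla\log(d\nu/d\mu)|^2d\nu$. We use the Poincar\'e inequality $\Var_\mu h\le\lambda^{-1}\int|\nabla h|^2d\mu$, and the Talagrand, log-Sobolev and HWI inequalities \citep{ov00,bgl14}:
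\begin{gather}
\tfrac\lambda2W_2^2(\nu,\mu)\le\KL(\nu|\mu)\le\tfrac1{2\lambda}\cI(\nu|\mu),\label{eq:lsi}\\
\KL(\nu|\mu)\le W_2(\nu,\mu)\sqrt{\cI(\nu|\mu)}.\label{eq:hwi}
\end{gather}
By \citet{caffarelli00}, $\mu$ is the image of $N(0,\Id)$ under a $\lambda^{-1/2}$-Lipschitz map. Integration by parts gives $\int|\nabla F|^2d\mu=\int\Delta F\,d\mu\le\lambda'd$. For a Lipschitz $C^1$ vector field $X$ it also gives
\begin{align}
\int(\operatorname{div}X-\nabla F\cdot X)^2d\mu
&=\int\bigl(\operatorname{tr}(DX\,DX)+X\cdot\nabla^2F\,X\bigr)d\mu\notag\\
&\le\int\bigl(|DX|^2+\lambda'|X|^2\bigr)d\mu.\label{eq:div}
\end{align}

Write $\ff_s=\ff*N(0,s\Id)=e^{-U_s}$ and $\nu_{s,y}(dx)\propto e^{-U(x)-|x-y|^2/(2s)}dx$. Differentiation shows that
\begin{equation}\label{eq:smooth}
\nabla U_s(y)=\int\nabla U\,d\nu_{s,y},\qquad \nabla^2U_s(y)=s^{-1}\Id-s^{-2}\Cov(\nu_{s,y}).
\end{equation}
If $\lambda\Id\preceq\nabla^2U\preceq\lambda'\Id$, the Poincar\'e and Cram\'er--Rao bounds on this covariance give $\frac{\lambda}{1+s\lambda}\Id\preceq\nabla^2U_s\preceq\lambda'\Id$.

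\section{Lower Bound for Learned Samplers}\label{sec:lower}

\begin{thm}\label{thm:lower}
For every $(A,B,L)$-sampler there is a $U\in\cU_d$ for which
\[
\frac1{\tmix}\le C\log^4d\,\left(\sqrt{\frac{BL^3}{d}}+\frac{BL\log^2(Ad)}{d}\right).
\]
\end{thm}

We assume $L\le d$ and $\log(Ad)\le\sqrt d$, since otherwise there is nothing to prove. For real $t$, let $|t|_\circ$ be the distance from $t$ to $\Int$. For a vector, let $|z|_\circ=\max_i|z_i|_\circ$.

\begin{lem}\label{lem:spread}
If $U\in\cU_d$ and $x\sim\ff$, then any $k$ coordinates of $x$, taken modulo one, have joint density at most $2^k$.
\end{lem}
\begin{proof}
The density of one coordinate given the others is unimodal. It is at most $(2\pi)^{-1/2}$, because $\partial_i^2U\le1$. Its periodization is therefore at most $1+2(2\pi)^{-1/2}<2$. Now condition on the coordinates successively.
\end{proof}

\subsection{A Random Target}

Let $k$ be the least square of an even integer with $k\ge\log(Ad^2)$, so that $k\le C\log(Ad)$. Put
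\[
m=\lceil10^4\log d\rceil,\quad J=\lceil2\log_2d\rceil,\quad \ell_j=2^{-9-j},\quad \vartheta=c_0/\log^2d,
\]
where $c_0$ is a small absolute constant. Choose $\lfloor d/k\rfloor$ disjoint \emph{blocks} of $k$ coordinates. They cover at least $d/2$ coordinates. A \emph{layer} $I$ consists of a block $\beta$ and directions $\theta_1,\dots,\theta_m\in\{\pm k^{-1/2}\}^k$. There are $N=2^{km}$ layers per block. We write $Iz=(\theta_1\cdot z_\beta,\dots,\theta_m\cdot z_\beta)$.

Fix a smooth $\chi$ with compact support in $(-1,1)$ such that $\sum_{i\in\Int}\chi(t-i)^2=1$. For $t\in\Real/\Int$, let $\varphi_j(t)$ be the unit vector with entries $\chi((t-w)/\ell_j)$, where $w$ runs over the grid $\ell_j\Int/\Int$ and $t-w$ is represented in $[-\frac12,\frac12)$. For a vector $t$, set $\varphi_j(t)=\bigotimes_i\varphi_j(t_i)$. The entry with index $w$ vanishes near $t$ unless $|w-t|_\circ<\ell_j$. With $\varphi_{-1}=\varphi_0$, define for $0\le j\le J$
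\begin{gather*}
\Phi_{I,j}(z)=\varphi_0(z_\beta)\otimes\varphi_j(Iz)\otimes\varphi_{j-1}(Iz),\qquad
\eta_j^2=\frac{\vartheta^2k}{N(k+4^j)^2},\\
\Psi(z)=\bigl(\eta_j\,\Phi_{I,j}(z)\Phi_{I,j}(z)^{\top}\bigr)_{I,j}.
\end{gather*}
Thus $\Psi(z)$ is a finite array of matrices, which we regard as a Euclidean vector. The number $v=|\Psi(z)|^2$ does not depend on $z$, and each block contributes at most one to it. For an array $h$ of the same shape, write $h[z]=\langle h,\Psi(z)\rangle$. Our potentials are
\[
U_\Xi(z)=\tfrac38|z|^2+\Xi[z].
\]
Let $\gamma=N(0,\frac43\Id)$ and $Z_\Xi=\int e^{-\Xi[z]}\gamma(dz)$.

We say that $z$ and $z'$ \emph{meet in} $\beta$ if $|z_\beta-z'_\beta|_\circ<2\ell_0$. If they do not, then $\Phi_{I,j}(z)$ and $\Phi_{I,j}(z')$ have disjoint supports for every layer of $\beta$. Hence
\begin{equation}\label{eq:meet}
0\le\langle\Psi(z),\Psi(z')\rangle\le\#\{\beta:\ z,z'\text{ meet in }\beta\}.
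\end{equation}
By Lemma~\ref{lem:spread}, two independent samples from a target meet in a given block with probability at most $(8\ell_0)^k=2^{-6k}$.

\begin{lem}\label{lem:good}
If $\Xi$ is a standard Gaussian array, then the event $\mathcal E=\{U_\Xi\in\cU_d,\ Z_\Xi\ge\frac12e^{v/2}\}$ has probability at least $1/2$.
\end{lem}
\begin{proof}
We have $\ex Z_\Xi=e^{v/2}$. By \eqref{eq:meet},
\[
\frac{\ex Z_\Xi^2}{(\ex Z_\Xi)^2}=\iint e^{\langle\Psi(z),\Psi(z')\rangle}\gamma(dz)\gamma(dz')\le(1+2\cdot2^{-6k})^d=1+o(1).
\]
So the condition on $Z_\Xi$ holds with probability $1-o(1)$.

The Hessian of $\Xi[z]$ is block diagonal. Fix a block and a unit vector $u$ in it. The matrix $\Phi_{I,j}\Phi_{I,j}^\top$ is a tensor product of unit vectors, each orthogonal to its own derivative. When it is differentiated twice, the terms that differentiate two distinct factors are therefore orthogonal for different pairs of factors. This gives
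\[
\bigl|\partial_u(\Phi_{I,j}\Phi_{I,j}^\top)\bigr|^2+\bigl|\partial_u^2(\Phi_{I,j}\Phi_{I,j}^\top)\bigr|\le C\Bigl(1+4^j\sum_{i\le m}(\theta_i\cdot u)^2\Bigr).
\]
Over a uniform $\theta$, the averages of $(\theta\cdot u)^2$ and $(\theta\cdot u)^4$ are at most $1/k$ and $3/k^2$. It follows that $\ex|\nabla\Xi[0]|^2=o(d)$, and that
\[
\Var\bigl(\partial_u^2\Xi[z]\bigr)\le C\sum_{j\le J}N\eta_j^2\Bigl(1+\frac{16^jm^2}{k^2}\Bigr)\le\sigma^2:=\frac{C\vartheta^2m^2J}{k}.
\]
The field has period $\sqrt k$ in each coordinate. The Gaussian process $\partial_u^2\Xi[z]$ is thus indexed by $(z_\beta,u)\in[0,\sqrt k]^k\times S^{k-1}$, and it is $d^C$-Lipschitz as a map into $L^2$. Its covering numbers at radius $\epsilon\le1$ are at most $(d^C/\epsilon)^{2k}$. Dudley's entropy bound and Gaussian concentration \citep{vershynin18} show that, with probability at least $1-d^{-2}$, its largest absolute value is at most $C\sigma\sqrt{k\log d}\le Cc_0$. Choose $c_0$ so that this is at most $1/4$, and take a union bound over the blocks.
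\end{proof}

\subsection{Perturbations That Gradients Do Not See}

The next lemma changes the difference of the potential between two points, at a small price, without changing any evaluated gradient. Given $x,y\in S$ and a layer $I$, put
\[
\delta_I=\min\{|Ix-Iy|_\circ,\ell_0\},
\]
and call $z\in S$ \emph{active} if $|Iz-Ix|_\circ\le2\ell_0$.

\begin{lem}\label{lem:hidden}
Suppose $\#S\le L$ and $\delta=\delta_I\ge1/d$. There is an array $h$ of symmetric matrices, zero outside the layer $I$, such that:
\begin{enumerate}
\item[(i)] $\nabla h[z]=0$ for all $z\in S$, and $h[y]=0$;
\item[(ii)] $|h|^2\le h[x]$ and $\displaystyle h[x]\ge\frac{c\,\vartheta^2k}{NL}\cdot\frac{\delta^2}{k^2+L^2/\delta^2}$;
\item[(iii)] the rows and columns of $h_{I,j}$ vanish outside the union of the supports of $\Phi_{I,j}(z)$ over active $z$.
\end{enumerate}
\end{lem}
\begin{proof}
We omit the subscript $I$. Let $j_*$ be the least $j$ with $\ell_j\le\delta/(4L)$. Then $1\le j_*\le J$ and $4^{j_*}\le L^2/\delta^2$. Remove from $[0,\delta]$ the intervals of radius $\ell_{j_*}$ centered at $|Iz-Ix|_\circ$, for $z\in S$. The remaining set $D$ has length at least $\delta/2$. For $w\in(\Real/\Int)^m$, let $G(w)$ be the length of $D\cap[\,|w-Ix|_\circ,\infty)$.

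The function $G$ is $1$-Lipschitz for $|\cdot|_\circ$, takes values in $[0,\delta]$, and vanishes when $|w-Ix|_\circ\ge\delta$. It is constant on the ball of radius $\ell_{j_*}$ around each $Iz$ with $z\in S$. Also $G(Ix)\ge\delta/2$ and $G(Iy)=0$. Put $G_j(z)=\sum_wG(w)\varphi_j(Iz)_w^2$. Near each $z\in S$, the function $G_{j_*}$ is constant and equal to $G(Iz)$.

Index the entries of $\Phi_j$ by triples $(u,w,w')$, corresponding to its three factors. Let $M_0$ be the diagonal matrix with entries $G(w)$. For $j\ge1$, let $M_j$ be diagonal with entries $(G(w)-G(w'))\mathbf 1\{|w-w'|_\circ\le3\ell_j\}$. Each $M_j$ has operator norm at most $3\ell_j$. The indicator equals one on the support of $\Phi_j(z)$, so the following sum telescopes:
\begin{equation}\label{eq:telescope}
\sum_{j\le j_*}\Phi_j(z)^\top M_j\Phi_j(z)=G_{j_*}(z),\qquad z\in\Real^d.
\end{equation}

We now replace $M_j$ by a matrix of low rank. Let $E$ be the coordinate projection onto the nonzero diagonal entries of $M_j$. Let $\Pi$ be the orthogonal projection onto the span of $\{E\Phi_j(z):z\in S\}$, and put
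\[
\widetilde M_j=M_j\Pi+\Pi M_j(\Id-\Pi).
\]
This matrix is symmetric, and $|\widetilde M_j|^2\le2L(3\ell_j)^2$. It satisfies $\widetilde M_jE=\widetilde M_j$ and agrees with $M_j$ on the range of $\Pi$. Hence $\widetilde M_j\Phi_j(z)=M_j\Phi_j(z)$ for $z\in S$. By symmetry, replacing $M_j$ by $\widetilde M_j$ in \eqref{eq:telescope} preserves both the value and the gradient at each $z\in S$. Moreover $E\Phi_j(z)=0$ unless $z$ is active. As $M_j$ is diagonal, $\widetilde M_j$ has the support required in (iii).

The array $g=(\widetilde M_j/\eta_j)_{j\le j_*}$, extended by zero, thus satisfies (i), (iii) and $g[x]\ge\delta/2$. Its norm obeys
\[
|g|^2\le\frac{18LN}{\vartheta^2k}\sum_{j\le j_*}4^{-j}(k+4^j)^2\le K:=\frac{54LN}{\vartheta^2k}\Bigl(k^2+\frac{L^2}{\delta^2}\Bigr).
\]
Take $h=\delta g/(2K)$. Then $|h|^2\le\delta^2/(4K)\le h[x]$.
\end{proof}

To relate layers to coordinates, put $\rho_\beta(z,z')^2=k^{-1}\sum_{i\in\beta}|z_i-z'_i|_\circ^2$.

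\begin{lem}\label{lem:ridge}
For $\theta$ uniform on $\{\pm k^{-1/2}\}^k$, we have $\rho_\beta(z,z')^2\le6\,\ex_\theta|\theta\cdot(z-z')_\beta|_\circ^2$.
\end{lem}
\begin{proof}
Write $u=(z-z')_\beta$ and $\rho=\rho_\beta(z,z')\le\frac12$. Use $|\cos t|\le\exp(-\frac12\operatorname{dist}(t,\pi\Int)^2)$ and $\frac{\sqrt k}2\Int\subset\Int$ to get
\[
2\pi^2\ex_\theta|\theta\cdot u|_\circ^2\ge1-\ex_\theta\cos(2\pi\theta\cdot u)=1-\prod_i\cos\frac{2\pi u_i}{\sqrt k}\ge1-e^{-2\pi^2\rho^2}.
\]
Finally, $1-e^{-t}\ge t/6$ for $0\le t\le5$.
\end{proof}

\subsection{Reversibility for Many Copies}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw a standard Gaussian $\Xi$ conditioned on $\mathcal E$. Given $\Xi$, run $A$ independent stationary transitions of the sampler for $U_\Xi$, with results $(x^r,y^r,S^r)$, $1\le r\le A$. Let $\mathsf P$ and $\ex$ refer to this experiment.

\emph{Step 1: the copies rarely interfere.} A layer of the block $\beta$ is \emph{clean} for copy $r$ if no active point of $S^r$ meets, in $\beta$, a point of $\bigcup_{r'\ne r}S^{r'}$. We claim that a uniformly chosen layer is clean with probability at least $1-2/d$.

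Fix $\beta$. Given $\Xi$, the point $x^r$ is independent of the other copies. A $\rho_\beta$-ball of radius $1/25$ has volume at most $(\sqrt{2\pi e}/25)^k$ in the torus. By Lemma~\ref{lem:spread}, it contains $x^r$ with probability at most $e^{-k}$. So, except with probability $ALe^{-k}\le1/d$, all points of the other copies are at $\rho_\beta$-distance more than $1/25$ from $x^r$.

In that case, any $z\in S^r$ that meets one of them has $\rho_\beta(z,x^r)\ge1/50$. By Lemma~\ref{lem:ridge}, the proportion of $\theta$ with $|\theta\cdot(z-x^r)_\beta|_\circ>2\ell_0$ is at least $4(\frac1{15000}-4\ell_0^2)\ge2\cdot10^{-4}$. Thus $z$ is active in at most a fraction $d^{-2}$ of the layers of $\beta$. Summing over $z$ proves the claim.

\emph{Step 2: an antisymmetric statistic.} Let $h^r$ be the sum of the arrays of Lemma~\ref{lem:hidden} for $(x^r,y^r,S^r)$, over the clean layers with $\delta_I\ge1/d$. Define $\bar h^r$ in the same way with $x^r$ and $y^r$ exchanged, also in the meaning of active and clean. Put
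\[
f=\sum_r(\bar h^r-h^r),\qquad\Lambda=\ex\,h^1[x^1].
\]
These arrays are bounded, by (ii). By (iii), arrays from different copies are orthogonal, and $h^r[\cdot]$ and $\bar h^r[\cdot]$ vanish with their gradients on $S^{r'}$ for $r'\ne r$. Therefore
\begin{equation}\label{eq:f}
\nabla f[z]=0\ \text{ on }\bigcup_rS^r,\qquad f[x^r]=-h^r[x^r],\qquad\ex|f|^2\le4A\Lambda,
\end{equation}
where the last bound uses (ii) and A3. Exchanging all the pairs $(x^r,y^r)$ changes the sign of $f$. By A3 it preserves the law given $\Xi$, so $\ex\langle f,\Xi\rangle=0$. With $\widetilde\Xi=\Xi+\sum_r\Psi(x^r)$, we obtain
\begin{equation}\label{eq:bias}
\ex\langle f,\widetilde\Xi\rangle=-A\Lambda.
\end{equation}

\emph{Step 3: the sampler cannot produce a large bias.} Let $\mathsf Q$ be the law under which the $x^r$ have law $\gamma$, the array $\widetilde\Xi$ is standard Gaussian, and these and the seeds are independent. Put $R=\sum_{r<r'}\langle\Psi(x^r),\Psi(x^{r'})\rangle$. Take as reference the law under which $\Xi$ is standard Gaussian and the $x^r\sim\gamma$ are independent of it and of each other. Then $\mathsf Q$ has density $\exp(-\sum_r\Xi[x^r]-Av/2-R)$, while $\mathsf P$ has density at most $2\cdot\mathbf 1_{\mathcal E}Z_\Xi^{-A}\exp(-\sum_r\Xi[x^r])$. Together with \eqref{eq:meet} this gives
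\[
d\mathsf P/d\mathsf Q\le2^{A+1}e^R,\qquad\ex R\le A^2d\,2^{-6k}\le A.
\]

Fix a value $\kappa$ of the table and of all $A$ decisions. There are $2^{A+AB}$ such values. Run the procedure of A2 with these values, whether or not they are the correct ones, and let $f_\kappa$ be the resulting array $f$. Given the starting points and seeds, this run observes $\widetilde\Xi$ only through adaptively chosen linear functionals $\partial_i\Psi(z)$. Under $\mathsf Q$, the component of $\widetilde\Xi$ orthogonal to these functionals is standard Gaussian given the observations, by induction on their number.

The array $f_\kappa$ is determined by the observations. It is orthogonal to the functionals by the first identity in \eqref{eq:f}, which did not use A3. Hence
\[
Y_\kappa=\exp\bigl(-\tfrac14\langle f_\kappa,\widetilde\Xi\rangle-\tfrac1{32}|f_\kappa|^2\bigr)
\]
has $\mathsf Q$-mean one. The true $f$ is one of the $f_\kappa$, so
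\[
\ex\exp\bigl(-\tfrac14\langle f,\widetilde\Xi\rangle-\tfrac1{32}|f|^2-R\bigr)\le\sum_\kappa\ex\bigl[Y_\kappa e^{-R}\bigr]\le2^{2A+AB+1}.
\]
Jensen's inequality, \eqref{eq:f} and \eqref{eq:bias} give $A\Lambda/8\le A+(2A+AB+1)\log2$. Thus $\Lambda\le32B$.

\emph{Step 4: the moves are short.} Consider the first copy and drop its superscript. Let $\mu_I$ be $N/k$ times the contribution of layer $I$ to $h[x]$. Averaged over the layers and under $\mathsf P$, it has mean at most $2\Lambda/d$. For a clean layer, Lemma~\ref{lem:hidden}(ii) implies
\[
\delta_I^2\le d^{-2}+C\vartheta^{-1}\sqrt{\mu_IL^3}+C\vartheta^{-2}\mu_ILk^2.
\]
By Lemma~\ref{lem:ridge}, $\rho_\beta(x,y)^2$ is at most $C$ times the average of $\delta_I^2$ over the layers of $\beta$. Average over all layers, using Step 1 and the concavity of the square root. We find a $\Xi\in\mathcal E$ and a coordinate $i$ such that a stationary transition for $U_\Xi$ satisfies
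\[
\ex|x_i-y_i|_\circ^2\le\epsilon:=C\log^4d\,\bigl(\sqrt{BL^3/d}+BLk^2/d\bigr).
\]

Lemma~\ref{lem:spread} gives $|\ex\, e^{2\pi\mathrm ix_i}|\le2/\pi$. So one of $\cos2\pi x_i$ and $\sin2\pi x_i$ has variance at least $1/4$. Let $g$ be that function minus its mean, and let $\nu=(1+g/2)\ff\le2\ff$. The kernel $P$ is self-adjoint on $L^2(\ff)$, and $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$. Hence
\[
4\,\TV(\nu P^t,\ff)\ge\langle g,P^tg\rangle\ge\tfrac14-t\langle g,g-Pg\rangle\ge\tfrac14-2\pi^2t\epsilon.
\]
At $t=\tmix$ this gives $1/\tmix\le40\pi^2\epsilon$.
\end{proof}

\section{Size of a Learned Distribution}\label{sec:table}

We turn to the upper bound. The first step is to store a smoothed target.

\begin{thm}\label{thm:table}
Let $1/d\le s\le1$. There is a family of at most $2^A$ positive densities, with $\log A\le Cs^{-1}\log^3d$, such that for every $U\in\cU_d$ some member $\phi$ satisfies $\TV(\phi,\ff_s)\le1/d$.
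\end{thm}

Truncated Hermite expansions give bounds of this type under a fixed Gaussian measure \citep{kos08}. A Lipschitz transport carries such spectral information to other measures \citep{milman18}. Here the measure is itself the unknown, so we approach it through a sequence of measures that have already been described.

Let $\cF$ be the convex set of smooth functions $F$ with $F(0)=0$ and
\[
|\nabla F(0)|\le5\sqrt d,\quad\tfrac13\Id\preceq\nabla^2F\preceq\Id,\quad|\nabla^rF|^2\le d\,(r^2/s)^r\ \text{ for }r\ge3.
\]
Write $\mu_F\propto e^{-F}$. For $F\in\cF$ we have $|F(x)|+|\nabla F(x)|^2\le C(d+|x|^2)$ and $\int|x|^6d\mu_F\le Cd^3$.

\begin{lem}\label{lem:cumulant}
If $U\in\cU_d$, then $U_s-U_s(0)\in\cF$.
\end{lem}
\begin{proof}
The Hessian bounds are in Sec.~\ref{sec:tools}. Since $|x|\le2|\nabla U(x)-\nabla U(0)|$, we have $\int|x|\ff\le4\sqrt d$ and $\int|x|\ff_s\le5\sqrt d$. The bound on $\nabla U_s(0)$ follows because $\nabla U_s$ is $1$-Lipschitz and has mean zero under $\ff_s$.

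For $r\ge3$, we have $\nabla^rU_s(y)=-s^{-r}\kappa_r$, where $\kappa_r$ is the $r$th cumulant tensor of $X\sim\nu_{s,y}$. This law has Poincar\'e constant at most $s$. We iterate that inequality as in \citet{kss18}. Define symmetric tensors $\mathsf A_j(x)$ by
\[
\frac{e^{\theta\cdot x}}{\ex\, e^{\theta\cdot X}}=\sum_{j\ge0}\frac{\langle\mathsf A_j(x),\theta^{\otimes j}\rangle}{j!}.
\]
For $j\ge1$ and symmetric $T$, the polynomial $\langle T,\mathsf A_j\rangle$ has mean zero and partial derivatives $j\langle T(e_i,\cdot),\mathsf A_{j-1}\rangle$. By induction, $\ex\langle T,\mathsf A_j(X)\rangle^2\le s^j(j!)^2|T|^2$. Now $\kappa_{j+1}(e_i,\cdot)=\ex[X_i\mathsf A_j(X)]$ and $\Var X_i\le s$. So $|\kappa_{j+1}|^2\le d\,s^{j+1}(j!)^2$, which suffices.
\end{proof}

\begin{lem}\label{lem:bernstein}
Put $r=\lceil7\log d\rceil$ and $R=er^2/s$. For $F\in\cF$ and $f\in\cF-\cF$,
\[
\int|\nabla f|^2d\mu_F\le2R\Var_{\mu_F}f+d^{-4}.
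\]
\end{lem}
\begin{proof}
Center $f$ and put $m_j=\int|\nabla^jf|^2d\mu_F$. Integration by parts and \eqref{eq:div} give $\|\nabla h\|^2\le\|h\|(\|\nabla^2h\|^2+\|\nabla h\|^2)^{1/2}$ under $\mu_F$. Apply this to the entries of $\nabla^{j-1}f$ and sum, to get $m_j^2\le m_{j-1}(m_{j+1}+m_j)$.

Suppose that $m_1>2Rm_0$. The ratios $m_j/m_{j-1}$ drop by at most one at each step, so they exceed $R$ for $j\le r$. Then $R^{r-1}m_1\le m_r\le4d(R/e)^r$, and hence $m_1\le4dRe^{-r}\le d^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
For each $F\in\cF$, fix a $\sqrt3$-Lipschitz map $T_F$ that sends $N(0,\Id)$ to $\mu_F$. Let $D=\lceil12R\rceil$. Let $\mathbf c_F(f)$ be the vector of orthonormal Hermite coefficients of $f\circ T_F$ of degrees $1$ to $D$. It has at most $M=(d+1)^D$ entries. The Hermite expansion gives $\Var_{\mu_F}f\le|\mathbf c_F(f)|^2+\frac3D\int|\nabla f|^2d\mu_F$. By Lemma~\ref{lem:bernstein},
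\begin{equation}\label{eq:coef}
\Var_{\mu_F}f\le2|\mathbf c_F(f)|^2+2d^{-4},\qquad f\in\cF-\cF.
\end{equation}

We describe $F^*=U_s-U_s(0)$ in rounds, starting from $F=|x|^2/2$. If $\Var_{\mu_F}(F^*-F)\le16d^{-4}$, stop and output $\phi=\mu_F$. Then $\cI(\phi|\ff_s)\le d^{-2}$ by Lemma~\ref{lem:bernstein}, and $\TV(\phi,\ff_s)\le1/d$ by \eqref{eq:lsi} and Pinsker's inequality.

Otherwise, record the cell containing $\mathbf c_F(F^*)$ in a cubic grid of mesh $d^{-2}M^{-1/2}$. Since $|\mathbf c_F(F^*)|\le Cd$, this takes at most $CM\log(dM)$ bits. Let $F'\in\cF$ be a function with $\mathbf c_F(F')$ in that cell, chosen by a fixed rule from $F$ and the cell. By \eqref{eq:coef}, $\Var_{\mu_F}(F'-F^*)\le4d^{-4}$.

Put $F_t=F+t(F'-F)$ and $K(t)=\KL(\mu_{F_t}|\ff_s)$ for $0\le t\le1$. Then
\[
K'(t)=-\Cov_{\mu_{F_t}}(F^*-F_t,\,F'-F).
\]
Cauchy--Schwarz gives $K'(0)\le-\frac12\Var_{\mu_F}(F^*-F)\le-8d^{-4}$. Also $K''$ is the sum of a variance and a third cumulant of elements of $\cF-\cF$, so $|K''|\le Cd^3$. Replace $F$ by $F_t$ with $t=d^{-8}$. This lowers $K$ by at least $d^{-12}$.

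The initial divergence is at most $Cd$ by \eqref{eq:lsi}, so there are at most $Cd^{13}$ rounds. The recorded cells determine $\phi$. They occupy at most $Cd^{13}M\log(dM)\le\exp(Cs^{-1}\log^3d)$ bits.
\end{proof}

The table can be learned from samples, as in an adaptive scheme. Adding Gaussian noise to independent samples of $\ff$ gives samples of $\ff_s$. From $CA$ of these, the minimum distance estimate \citep{dl01} selects with probability $0.99$ a member of the family within distance $3/d+10^{-3}$ of $\ff_s$. This accuracy is enough for the next section.

\section{Adaptive Algorithm}\label{sec:algo}

When $s$ is much larger than $d^{-1/2}$, the density $\ff_s$ is far from $\ff$ and cannot be used directly as a proposal. We connect the two by a volume-preserving motion.

Write $g=\nabla U$ and fix $n\ge2$. Given $t>0$, put $\alpha=s/(2nt)$. One \emph{move} sends $(x,p)$ to $(x',P)$ through the four shears
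\begin{equation}\label{eq:move}
w=p+\alpha g(x),\quad z=x+tw,\quad P=w-\alpha g(z),\quad x'=z-tP.
\end{equation}
These are two opposite kicks and two opposite drifts. The inverse move is explicit and evaluates $g$ at the same two points.

Let $\mathbf t=(t_1,\dots,t_n)$ have independent entries with $t_i^2$ uniform on $[s/n,s]$. Let $\mathbf p=(p_1,\dots,p_n)$ have the standard Gaussian density $\fg$ on $(\Real^d)^n$. Starting from $x_0$, apply the moves $(x_{i-1},p_i)\mapsto(x_i,P_i)$ with parameters $t_i$. This defines the map $\cR_{\mathbf t}(x_0,\mathbf p)=(x_n,\mathbf P)$ used in Algorithm~\ref{algo:learned}.

\begin{algorithm}[H]
\begin{algorithmic}
\STATE \textbf{Initialization:} potential $U$, parameters $s$ and $n$, learned density $\phi$, current state $x$
\STATE ({\it Forward motion})
\STATE \;\;Sample $\mathbf t$ and $\mathbf p\sim\fg$; set $(X,\mathbf P)\leftarrow\cR_{\mathbf t}(x,\mathbf p)$
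\STATE ({\it Regeneration})
\STATE \;\;Sample $X'\sim\phi$
\STATE ({\it Backward motion})
\STATE \;\;Sample $\mathbf t'$ and $\mathbf P'\sim\fg$; set $(y,\mathbf p')\leftarrow\cR_{\mathbf t'}^{-1}(X',\mathbf P')$
\STATE MH Rejection:
\STATE \;\;Return $y$ with probability $\min\Bigl\{1,\dfrac{\ff(y)\fg(\mathbf p')\,\phi(X)\fg(\mathbf P)}{\ff(x)\fg(\mathbf p)\,\phi(X')\fg(\mathbf P')}\Bigr\}$, else return $x$
\end{algorithmic}
\caption{Alternating Direction Sampler with a Learned Density}\label{algo:learned}
\end{algorithm}

\begin{thm}\label{thm:adaptive}
Let $1/d\le s\le Cd^{-1/3}/\log d$ and $n=2+\lceil s^2d\log^2d\rceil$. With $\phi$ from Theorem~\ref{thm:table}, Algorithm~\ref{algo:learned} is an $(A,1,4n)$-sampler with $\log A\le Cs^{-1}\log^3d$, and $\tmix=1$ for every $U\in\cU_d$.
\end{thm}
\begin{proof}
Exchanging the forward and backward paths is an involution of the kind required by Lemma~\ref{lem:involution}.

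Let $\mathsf F$ be the density of $(\mathbf t,x,\mathbf p)$ when $x\sim\ff$. Let $\mathsf B$ be the density of $(\mathbf t',y,\mathbf p')$, and put $\varrho=\TV(\mathsf F,\mathsf B)$. Proposition~\ref{pro:transport} below, Pinsker's inequality and Theorem~\ref{thm:table} give $\varrho=o(1)$. In stationarity, the acceptance probability is
\[
\iint\min\{\mathsf F(u)\mathsf B(u'),\,\mathsf B(u)\mathsf F(u')\}\,du\,du'\ge\Bigl(\int\min\{\mathsf F,\mathsf B\}\Bigr)^2\ge1-2\varrho.
\]
From $\nu\le2\ff$, a rejection therefore has probability at most $4\varrho$. The law of the proposal is within $\varrho$ of $\ff$. So after one step the distance from $\ff$ is at most $5\varrho$.
\end{proof}

\begin{pro}\label{pro:transport}
Let $\nu_{\mathbf t}$ be the image of $\ff\otimes\fg$ under $\cR_{\mathbf t}$. For $0<s\le1$ and $n\ge2$,
\[
\ex_{\mathbf t}\,\KL(\nu_{\mathbf t}\,|\,\ff_s\otimes\fg)\le C\Bigl(\frac{s^2d}{n}+s^3d\Bigr)\log n.
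\]
\end{pro}
\begin{proof}
Measure positions in units of $\sqrt s$. In these units $H=\nabla^2U$ satisfies $0\preceq H\preceq s\Id$, the variable $t^2$ is uniform on $[1/n,1]$, $\alpha t=1/(2n)$, and the smoothed density is $\ff_1$. In this proof $O(\cdot)$ refers to the norm $\|\cdot\|$, with $x_0\sim\ff$. Put $\epsilon=s\sqrt{d/n}+s\sqrt{sd}$. We bound the two factors in \eqref{eq:hwi}.

\emph{Basic estimates.} By \eqref{eq:move},
\[
z_i=\tilde x_i+t_ip_i,\qquad\tilde x_i:=x_{i-1}+\frac{g(x_{i-1})}{2n},\qquad x_i=x_{i-1}+\frac{g(z_i)}{2n}.
\]
Thus $\|g(z_i)\|\le2\|g(x_{i-1})\|+s\sqrt d$ and $\|g(x_i)\|\le\|g(x_{i-1})\|+\|g(z_i)\|/(2n)$. Since $\|g(x_0)\|\le\sqrt{sd}$, all of $g(x_i)$, $g(z_i)$, $x_i-x_0$ and $\tilde x_i-x_0$ are $O(\sqrt{sd})$. Also $|P_i-p_i|\le s|w_i|/(2n)$, so $\mathbf P-\mathbf p=O(\epsilon)$.

Let $\bar g_u=g*N(0,u\Id)$ for $0\le u\le1$. This map is $s$-Lipschitz, and $|\bar g_u-g|\le s\sqrt{ud}$. By \eqref{eq:lsi}, $W_2(N(x,u\Id),\nu_{u,x})\le|g(x)|+s\sqrt d$. With \eqref{eq:smooth} this gives $\nabla U_u(x_0)=\bar g_u(x_0)+O(\epsilon)$. As $\nabla U_u$ is $s$-Lipschitz,
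\begin{equation}\label{eq:score}
\nabla U_u(Y)=\bar g_u(x_0)+O(\epsilon)\quad\text{whenever }Y=x_0+O(\sqrt{sd}).
\end{equation}

\emph{Wasserstein distance.} Let $Y_0=x_0$ and $\dot Y_u=\frac12\nabla U_u(Y_u)$. The heat equation is the continuity equation of this flow, so $Y_u\sim\ff_u$. In particular $Y_u-x_0=O(\sqrt{sd})$, and \eqref{eq:score} gives
\[
Y_1-x_0=\frac12\int_0^1\bar g_u(x_0)\,du+O(\epsilon).
\]
On the other hand, $x_n-x_0=\frac1{2n}\sum_ig(x_0+t_ip_i)+O(\epsilon)$. Given $x_0$, the summands are independent with variance at most $s^2d$. Their mean is the average of $\bar g_u(x_0)$ over $[1/n,1]$, which is within $2s\sqrt d/n$ of the average over $[0,1]$. So $x_n-Y_1=O(\epsilon)$. Given $\mathbf t$, the pair $(Y_1,\mathbf p)$ has law $\ff_1\otimes\fg$. Hence $\ex_{\mathbf t}W_2^2(\nu_{\mathbf t},\ff_1\otimes\fg)\le C\epsilon^2$.

\emph{Fisher information.} For fixed $\mathbf t$, follow the gradient of the negative logarithm of the joint density along the motion. Let $(\xi,\zeta)$ be its components for the position and the momentum in use. A drift $x\mapsto x+tp$ replaces $\zeta$ by $\zeta-t\xi$. A kick $p\mapsto p-\alpha g(x)$ replaces $\xi$ by $\xi+\alpha H(x)\zeta$. No other component changes. Initially $\xi_0=g(x_0)$, and the component for the $i$th momentum is $p_i$ before move $i$. With $\xi_i'=\xi_{i-1}-\alpha_iH(x_{i-1})p_i$, that move produces
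\begin{align*}
\xi_i&=\xi_{i-1}+\alpha_i\bigl(H(z_i)-H(x_{i-1})\bigr)p_i-\tfrac1{2n}H(z_i)\xi_i',\\
\zeta_i&=p_i+\tfrac1{2n}H(z_i)(p_i-t_i\xi_i').
\end{align*}
Since $\ex\alpha_i^2\le n^{-2}\log n$, both $\xi_i$ and $\xi_i'$ are $O(\sqrt{sd\log n})$. Therefore $\sum_i\|\zeta_i-P_i\|^2\le C\epsilon^2\log n$. Likewise, the last terms in the recursion for $\xi_i$ sum to $O(\epsilon\sqrt{\log n})$.

For the middle terms, note that $\alpha$ times the density of $t$ is $1/(n-1)$. Given the past, the $i$th term has mean
\[
\frac1{n-1}\,\ex_p\int_{n^{-1/2}}^1H(\tilde x_i+tp)\,p\,dt=\frac{(\bar g_1-\bar g_{1/n})(\tilde x_i)}{n-1}.
\]
These means sum to $\bar g_1(x_0)-g(x_0)+O(\epsilon)$. The centered terms are orthogonal and sum to $O(s\sqrt{d\log n/n})$. Thus $\xi_n=\bar g_1(x_0)+O(\epsilon\sqrt{\log n})$, and \eqref{eq:score} gives
\[
\ex_{\mathbf t}\,\cI(\nu_{\mathbf t}|\ff_1\otimes\fg)=\|\xi_n-\nabla U_1(x_n)\|^2+\sum_i\|\zeta_i-P_i\|^2\le C\epsilon^2\log n.
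\]
The result follows from \eqref{eq:hwi} and Cauchy--Schwarz.
\end{proof}

\section{HMC without Adaptation}\label{sec:plain}

It remains to attain $d^{1/3}$ without a table. We use Gaussian momenta and a leapfrog step whose kick occurs at a random time, an idea related to the stratified integrators of \citet{bm25}. With $\tau$ uniform on $[0,1]$, the step of size $h$ is
\begin{equation}\label{eq:step}
z=q+\tau hp,\qquad p'=p-h\nabla U(z),\qquad q'=z+(1-\tau)hp'.
\end{equation}

The proposal consists of $K=\lceil600\log d\rceil$ trajectories. Each starts with a fresh standard Gaussian momentum and makes $n=\lceil C_0(d\log d)^{1/3}\rceil$ steps of size $h=1/(4n)$, with independent values of $\tau$. Before and after these trajectories we make a drift $q\mapsto q+p/d$ with a fresh momentum. One MH test is applied to the sum of all changes in $U(q)+|p|^2/2$ caused by the steps and the two drifts.

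\begin{thm}\label{thm:plain}
For a large absolute constant $C_0$, this is a sampler with $B=1$ and $L\le Cd^{1/3}\log^{4/3}d$ that uses no table. It has $\tmix=1$ for every $U\in\cU_d$.
\end{thm}

Write $\mu=\ff\otimes N(0,\Id)$.

\begin{lem}\label{lem:step}
Let $\mathsf e$ be the change of energy in \eqref{eq:step}, where $(q,p)\sim\mu$ and $h\le1$. Then $\|\mathsf e\|\le C(h^2\sqrt d+h^4d)$ and $\|\ex_\tau\mathsf e\|\le C(h^3\sqrt d+h^4d)$.
\end{lem}
\begin{proof}
Again $O(\cdot)$ refers to $\|\cdot\|$. Put $g_t=\nabla U(q+thp)$ for $0\le t\le1$. Applying \eqref{eq:div} to $X=\nabla U$ gives $\ex|g_0|^4\le Cd^2$, and the same bound follows for $g_t$.

Let $(Q_u,P_u)$ be the exact Hamiltonian motion from $(q,p)$. It is stationary, so $\frac d{du}|\nabla U(Q_u)|^2=2\nabla U(Q_u)\cdot\nabla^2U(Q_u)P_u$ has norm at most $2\sqrt d$. Also $Q_{th}-q-thp$ has $L^4$ norm at most $Ch^2\sqrt d$. Hence $|g_t|^2=|g_0|^2+O(h\sqrt d+h^2d)$. Since $|g_t-g_u|\le h|p|$, polarization gives
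\begin{equation}\label{eq:polar}
g_t\cdot g_u=|g_0|^2+O(h\sqrt d+h^2d).
\end{equation}
Put $Y_t=p\cdot(g_t-g_0)-th|g_0|^2$. Expand $U(q')$ around $q+hp$ and use \eqref{eq:polar}:
\begin{align*}
\mathsf e&=h\int_0^1p\cdot(g_t-g_\tau)\,dt-(1-\tau)h^2g_1\cdot g_\tau+\tfrac{h^2}2|g_\tau|^2+O(h^4d)\\
&=h\int_0^1(Y_t-Y_\tau)\,dt+O(h^3\sqrt d+h^4d).
\end{align*}
The integral has mean zero over $\tau$, which proves the second bound. For the first, write $\Delta_t=\Delta U(q+thp)$ and
\[
Y_t=\bigl[p\cdot(g_t-g_0)-th\Delta_t\bigr]+th\bigl[\Delta_t-g_0\cdot g_t\bigr]+th\bigl[g_0\cdot g_t-|g_0|^2\bigr].
\]
Apply \eqref{eq:div} in the variable $p$ to the first bracket, and in the variable $q$ to the second. Apply \eqref{eq:polar} to the third. This gives $Y_t=O(h\sqrt d+h^3d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Reverse the order of all operations, negate the final momenta and replace each $\tau$ by $1-\tau$. This involution retraces the positions, so Lemma~\ref{lem:involution} applies.

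\emph{Acceptance.} Start in stationarity, and count the two drifts as steps. The energy change of a drift has norm at most $2/\sqrt d$ under $\mu$. Let $\Sigma_j$ be the sum of the first $j$ energy changes. Volume preservation shows by induction that the law of the state before step $j+1$, weighted by $e^{-\Sigma_j}$, is $\mu$. On the event $\Sigma_j\le1$, its unweighted law is therefore at most $e\mu$.

Let $\widetilde\Sigma$ be $\Sigma$ stopped when it first exceeds one. Split its increments into conditional means and martingale differences. Lemma~\ref{lem:step} and Doob's inequality give
\[
\ex\max_j|\widetilde\Sigma_j|\le C\bigl(\sqrt{Kn}\,h^2\sqrt d+Kn(h^3\sqrt d+h^4d)+d^{-1/2}\bigr).
\]
This is at most $1/200$ if $C_0$ is large. The rejection probability is at most twice the left side, hence at most $1/100$.

\emph{Loss of memory.} Run two trajectories with the same momentum and the same kick times $u_1,\dots,u_n$, from positions that differ by $\delta$. Their difference at time $u$ is
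\[
\delta(u)=\delta-\sum_{u_j<u}h(u-u_j)H_j\delta(u_j),\qquad\tfrac12\Id\preceq H_j\preceq\Id.
\]
Put $w=\sum_jh(\frac14-u_j)\in[\frac1{64},\frac1{16}]$. The formula first gives $|\delta(u)-\delta|\le|\delta|/15$, and then $|\delta(\frac14)|\le(1-\frac w2+\frac w{15})|\delta|\le\frac{199}{200}|\delta|$. So $K$ trajectories contract distances by a factor $d^{-3}$.

Because of the final Gaussian drift, the proposal kernel $Q$ satisfies $\TV(Q(x,\cdot),Q(x',\cdot))\le|x-x'|/d^2$. Hence $\TV(\nu Q,\ff Q)\le1/d$ for $\nu\le2\ff$. The acceptance bound gives $\TV(\ff Q,\ff)\le1/100$ and $\TV(\nu P,\nu Q)\le2/100$. The sum of these three distances is below $1/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\tmix\ge1$ and $\min\{1,\sqrt{BL^3/d}\}\le L(B/d)^{1/3}$. So Theorem~\ref{thm:lower} bounds the cost from below by
\[
\frac c{\log^4d}\min\Bigl\{(d/B)^{1/3},\ \frac d{B\log^2(Ad)}\Bigr\}.
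\]
The cost is also at least one, and the lower bound follows.

For the upper bound, use Theorem~\ref{thm:plain} if $\log A\le d^{1/3}\log^4d$. In that range $\Gamma\ge d^{1/3}/\log^8d$. Otherwise use Theorem~\ref{thm:adaptive} with $s=\max\{1/d,\ C\log^3d/\log A\}$. Its cost is at most $C(1+d\log^8d/\log^2A)\le C\Gamma\log^8d$.
\end{proof}

\begin{cor}\label{cor:cover}
Let $\mathcal N_d$ be the least size of a family of densities that approximates every target with $U\in\cU_d$ to within $1/100$ in total variation. Then
\[
c\sqrt d/\log^2d\le\log\log\mathcal N_d\le C\sqrt d\log^3d.
\]
\end{cor}
\begin{proof}
By \eqref{eq:div}, $\int|\Delta\ff|\le\sqrt{2d}$. The heat equation then gives $\TV(\ff,\ff_s)\le s\sqrt{2d}/4$. For the upper bound, apply Theorem~\ref{thm:table} with $s=1/(100\sqrt d)$.

Conversely, store the index of an approximating density and use that density as an independent MH proposal. The argument for Theorem~\ref{thm:adaptive}, with no motion and $\varrho\le1/100$, gives $\tmix=1$. Thus $\mathsf C(d,A,1)\le2$ for $A=2+\lceil\log_2\mathcal N_d\rceil$, and Theorem~\ref{thm:main} gives the lower bound.
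\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined, up to logarithms, how stored knowledge of a well-conditioned target reduces the worst-case cost of Metropolis-adjusted sampling. The exponent stays at $1/3$ until the table has about $\exp(d^{1/3})$ bits, and it reaches zero at about $\exp(\sqrt d)$ bits. Within this model, a guaranteed improvement of the exponent by a fitted momentum distribution of practical size requires further assumptions on the target, such as more smoothness or low-dimensional structure.

The result has limits. It counts gradients and assumes a warm start. The lower bound concerns samplers that satisfy A3, so it does not cover unadjusted or non-reversible chains, and it does not allow Hessian evaluations in the proposal. In Algorithm~\ref{algo:learned} the table describes a regeneration density. We do not know whether a learned kinetic energy alone attains the same trade-off.

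\end{document}
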